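\documentclass[a4paper,12pt]{article}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage[margin=2.5cm]{geometry}

\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{{\Large\bf On the ratio formulae for inverting\\
  tridiagonal matrices: a short proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If $A$ is a non-singular real tridiagonal matrix of order $n\geq 2$, then its inverse $X$
can be built with $n^2+O(n)$ arithmetic operations from the formulae of Keller and Wr\'obel.
Vanishing pivots and vanishing off-diagonal elements split these formulae into many cases,
and the original proof, which rests on the rank structure of $X$ and on a classification of
its blocks of zeros, works out only one of them. In this paper, we give a short and complete
proof of all the cases. It consists of one induction on the equations $AX=I=XA$, followed by
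substitutions, and uses no determinants and no earlier results on the inverse. Like the
original theorem, it concerns exact arithmetic.
\end{abstract}

\section{Introduction} \label{SecIntro}

The inverse of a tridiagonal matrix is usually full, yet it is determined by a few sequences
of numbers. This makes it possible to obtain each of its elements from a neighbouring one by
a single multiplication. The idea is easy to justify as long as nothing vanishes. The
difficulties begin when the neighbour is zero, or when the multiplier is infinite.

Let $A\in\mathbb{R}^{n\times n}$, $n\geq 2$, be a non-singular tridiagonal matrix, and let
$X=A^{-1}$. Keller and Wr\'obel \cite[Theorem 6]{KW} gave a list of formulae for the elements
of $X$ that covers every such exception. Some of the formulae link elements which seem
unrelated. Consider, for instance,
\begin{equation*}
  A=\begin{pmatrix} 0&2&0&0\\ 1&1&2&0\\ 0&0&1&3\\ 0&0&5&0 \end{pmatrix},\qquad
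  X=\begin{pmatrix} -1/2&1&0&-2/5\\ 1/2&0&0&0\\ 0&0&0&1/5\\ 0&0&1/3&-1/15 \end{pmatrix}.
\end{equation*}
Here the list prescribes $x_{2,1}=a_{3,4}a_{1,2}^{-1}x_{4,3}$, although the two elements of $X$
are separated by zeros. This is the case regarded in \cite{KW} as the hardest, and it is
derived there by a detour through the upper triangle of $X$. However, two diagonal entries of
the equation $AX=I$ read
\begin{equation*}
  a_{1,2}\,x_{2,1}=1, \qquad a_{3,4}\,x_{4,3}=1,
\end{equation*}
and the formula merely compares them.

In the present paper, we show that the whole list is of this nature. Eliminating one unknown
shortens the three-term equations $AX=I=XA$ to two-term ones, and we keep track of what remains
when a pivot is zero or infinite. Each formula is then either a two-term equation solved for one
of its terms, or such a solution multiplied by an expression equal to $1$. We obtain the theorem
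for every non-singular $A$, together with the fact that no indeterminate expression ever occurs.
The bound for the rounding errors that is conjectured in \cite{KW} is a separate matter, and we
do not discuss it.

In Section \ref{SecReview}, we fix the notation and review the known approaches. The theorem is
stated and proved in Section \ref{SecProof}, which takes only definitions from
Section \ref{SecReview}.

\section{A short review of the formulae for the inverse} \label{SecReview}

\subsection{The ratio-based method}

Throughout the paper, elements with an index outside $\{1,\dots,n\}$ are zero, and $\delta_{i,k}$
is the Kronecker symbol. The equations $XA=I$ and $AX=I$ say that, for $1\leq i,k\leq n$,
\begin{align}
  a_{k-1,k}\,x_{i,k-1}+a_{k,k}\,x_{i,k}+a_{k+1,k}\,x_{i,k+1} &= \delta_{i,k}, \label{XA}\\
  a_{k,k-1}\,x_{k-1,i}+a_{k,k}\,x_{k,i}+a_{k,k+1}\,x_{k+1,i} &= \delta_{i,k}. \label{AX}
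\end{align}
As in \cite{KW}, we define the \emph{pivots} $s_k$, $t_k$ and the \emph{ratios}
$q_k$, $\hat r_k$, $\hat q_k$, $r_k$ by $s_1=a_{1,1}$, $t_n=a_{n,n}$ and, for $1\leq k<n$,
\begin{align}
  q_{k+1}&=-\frac{a_{k+1,k}}{s_k}, & \hat r_{k+1}&=-\frac{a_{k,k+1}}{s_k}, &
  s_{k+1}&=a_{k+1,k+1}+a_{k,k+1}\,q_{k+1}, \label{Forward}\\[0.5ex]
  r_{k}&=-\frac{a_{k+1,k}}{t_{k+1}}, & \hat q_{k}&=-\frac{a_{k,k+1}}{t_{k+1}}, &
  t_{k}&=a_{k,k}+a_{k,k+1}\,r_{k}. \label{Backward}
\end{align}
Here $c/0=c\cdot\infty=\infty$ for real $c\neq0$, while $c+\infty=\infty$ and $c/\infty=0$ for
every real $c$. The sign of an infinity plays no role, so we omit it.

In \cite{KW}, the ratios are introduced as quotients of adjacent elements of $X$. The
exceptional cases are then approached through the relation of Lewis \cite{Lewis} between
$x_{i,j}$ and $x_{j,i}$, the rank of the corner blocks of $X$, the inverse of a block triangular
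matrix, and the resulting description of all blocks of zeros in $X$. One formula is derived in
detail, and the others are declared analogous.

\subsection{The determinant formulae}

Every element of $X$ can be written in closed form in terms of the leading and trailing
principal minors of $A$; see Usmani \cite{Usmani}, Huang and McColl \cite{Huang}, and
El-Mikkawy and Karawia \cite{Mikkawy}. These expressions hold for all non-singular tridiagonal
matrices and display the zeros caused by a vanishing minor \cite[Remark 2]{Mikkawy}. One could
therefore check the formulae of \cite{KW} against them. This route requires the closed form
itself, an expansion of $\det A$ in both families of minors, and a translation of the pivots into
quotients of minors, some of which vanish. We shall need none of these steps.

\subsection{The Takahashi equations}

If all the pivots $s_k$ are non-zero, then $A=LDU$, where $D=\mathrm{diag}(s_1,\dots,s_n)$ and
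$L$, $U$ are unit lower and upper bidiagonal. Hence
\begin{equation*}
  XL=U^{-1}D^{-1},\qquad UX=D^{-1}L^{-1}.
\end{equation*}
The lower triangle of the first equation and the upper triangle of the second one give two-term
relations for the elements of $X$. They are due to Takahashi, Fagan and Chen \cite{Takahashi};
see also Erisman and Tinney \cite{Erisman}. Lemma \ref{LmPivot} below is these relations,
continued through zero pivots. Eliminating from both ends of a tridiagonal matrix, and letting
an infinite pivot follow a zero one, are also known devices; see Parlett and Dhillon
\cite{Parlett}, and Dhillon \cite{Dhillon} for a related treatment of the inverse. Our
contribution is the observation that this one lemma accounts for all the cases in \cite{KW}.

\section{The new proof} \label{SecProof}

\subsection{The two-term relations}

\begin{lemma} \label{LmPivot}
Let $A$ be a non-singular tridiagonal matrix, and $X=A^{-1}$. The recurrence (\ref{Forward})
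never leads to $0/0$ or $0\cdot\infty$, and the following holds for $1\leq k\leq n$.\\[0.5ex]
{\rm\textbf{a)}} For $k\leq i\leq n$,
\begin{align}
  s_k\,x_{i,k}+a_{k+1,k}\,x_{i,k+1}=s_k\,x_{k,i}+a_{k,k+1}\,x_{k+1,i}&=\delta_{i,k}
    &&\text{if } s_k\neq\infty, \label{TwoTerm}\\
  x_{i,k}=x_{k,i}&=0 &&\text{if } s_k=\infty. \label{Zeros}
\end{align}
{\rm\textbf{b)}} If $s_k=0$, then $k<n$, $\,q_{k+1}=\hat r_{k+1}=s_{k+1}=\infty$, and
\begin{equation}
  a_{k+1,k}\,x_{k,k+1}=a_{k,k+1}\,x_{k+1,k}=1. \label{Ones}
\end{equation}
{\rm\textbf{c)}} If $s_k\neq0$ and $k<n$, then $q_{k+1}$, $\hat r_{k+1}$, $s_{k+1}$ are finite, and
\begin{equation}
  x_{i,k}=q_{k+1}\,x_{i,k+1},\qquad x_{k,i}=\hat r_{k+1}\,x_{k+1,i}\qquad(k<i\leq n).
  \label{Ratios}
\end{equation}
\end{lemma}
\begin{proof}
For $k=1$, part a) is (\ref{XA}) and (\ref{AX}). Assume that $s_k$ is defined and that a) holds
for some $k$. We deduce b) and c) for this $k$ and, if $k<n$, part a) for $k+1$.

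Let $s_k=0$. Then (\ref{TwoTerm}) with $i=k$ is (\ref{Ones}). In particular, $a_{k+1,k}$ and
$a_{k,k+1}$ are non-zero, so $k<n$, and (\ref{Forward}) gives three infinite values. Now
(\ref{TwoTerm}) with $i>k$ is (\ref{Zeros}) for $k+1$.

Let $s_k\neq0$ and $k<n$. Then (\ref{Forward}) gives three finite values. If $s_k$ is finite,
(\ref{Ratios}) is (\ref{TwoTerm}) divided by $s_k$. If $s_k=\infty$, both sides of each equation in
(\ref{Ratios}) vanish. Substitute (\ref{Ratios}) into (\ref{XA}) and (\ref{AX}), written for $k+1$.
Since
\begin{equation}
  s_{k+1}=a_{k+1,k+1}+a_{k,k+1}\,q_{k+1}=a_{k+1,k+1}+a_{k+1,k}\,\hat r_{k+1}, \label{Both}
\end{equation}
the result is (\ref{TwoTerm}) for $k+1$.
\end{proof}

Reversing the order of the rows and of the columns of $A$ does the same to $X$. By (\ref{Both}),
which also holds when $s_k=0$, the recurrence (\ref{Forward}) for the reversed matrix is the
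recurrence (\ref{Backward}) for $A$. Hence (\ref{Backward}) is well defined too, and every
statement proved for all $A$ has a \emph{mirror image}, obtained by the exchanges
\begin{equation*}
  k\leftrightarrow n+1-k \ \text{ (in all indices)},\qquad
  s\leftrightarrow t,\qquad q\leftrightarrow\hat q,\qquad r\leftrightarrow\hat r.
\end{equation*}

\begin{lemma} \label{LmStep}
Let $A$ be a non-singular tridiagonal matrix, $X=A^{-1}$, and $1\leq j\leq k<n$.
\begin{enumerate}
\item[\rm(i)] If $r_k\neq0$, then $x_{k,j}=r_k^{-1}x_{k+1,j}$.
\item[\rm(ii)] If $r_k=0$ and $a_{k+1,k}\neq0$, then
  $x_{k,j}=-a_{k+1,k+2}\,a_{k+1,k}^{-1}\,x_{k+2,j}$.
\item[\rm(iii)] If $r_k=0$ and $\hat q_k\neq0$, then $a_{k+1,k}=0$ and
  $-a_{k,k+1}\,\hat q_k^{\,-1}x_{k+1,k+1}=1$.
\item[\rm(iv)] If $\hat q_k=a_{k+1,k}=0$ and $a_{k,k+1}\neq0$, then
  $a_{k+1,k+2}\,x_{k+2,k+1}=1$.
\end{enumerate}
In the cases {\rm(ii)} and {\rm(iv)}, we have $k+2\leq n$.
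\end{lemma}
\begin{proof}
For $1\leq i\leq k+1$, the mirror image of Lemma \ref{LmPivot}a) gives
\begin{align}
  a_{k+1,k}\,x_{k,i}+t_{k+1}\,x_{k+1,i}&=\delta_{i,k+1} &&\text{if } t_{k+1}\neq\infty,
    \label{Finite}\\
  a_{k+1,k}\,x_{k,i}+a_{k+1,k+2}\,x_{k+2,i}&=\delta_{i,k+1} &&\text{if } t_{k+1}=\infty,
    \label{Infinite}
\end{align}
the second equation being (\ref{AX}) with $x_{k+1,i}=0$. We read the value of $t_{k+1}$ from
(\ref{Backward}). In (i), $a_{k+1,k}\neq0$ and $t_{k+1}=-a_{k+1,k}\,r_k^{-1}$ is finite; use
(\ref{Finite}) with $i=j$. In (iii), $t_{k+1}=-a_{k,k+1}\,\hat q_k^{\,-1}$ is finite, so $r_k=0$
forces $a_{k+1,k}=0$; use (\ref{Finite}) with $i=k+1$. In (ii) and (iv), $t_{k+1}=\infty$, and so
$k+1\neq n$; use (\ref{Infinite}) with $i=j$ and $i=k+1$, respectively.
\end{proof}

\subsection{The formulae of Keller and Wr\'obel}

We can now state and prove \cite[Theorem 6]{KW}. The lines of each formula are kept in their
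original order, and the index in part b) is shifted by one. The boundary formulae for $k=n$ in
a) and $k=1$ in c), which are printed in \cite{KW} with an empty range of rows, are stated for
the intended elements $x_{n,n-1}$ and $x_{1,2}$.

\begin{theorem}[Keller and Wr\'obel] \label{TwMain}
Let $A\in\mathbb{R}^{n\times n}$, $n\geq2$, be any non-singular tridiagonal matrix, let
$X=A^{-1}$, and let the pivots and ratios be defined by (\ref{Forward}) and
(\ref{Backward}).\\[0.5ex]
{\rm\textbf{a)}} Let $2\leq k\leq n$. If $q_k\neq\infty$, then
\begin{equation}
  x_{i,k-1}=q_k\,x_{i,k}\qquad(k\leq i\leq n). \label{Lower}
\end{equation}
If $q_k=\infty$ and $k=n$, then $x_{n,n-1}=a_{n-1,n}^{-1}$. If $q_k=\infty$ and $k<n$, then
\begin{equation}
  x_{i,k-1}=-a_{k+1,k}\,a_{k-1,k}^{-1}\,x_{i,k+1}\qquad(k<i\leq n), \label{LowerInf}
\end{equation}
\begin{equation}
  x_{k,k-1}=\begin{cases}
    r_k^{-1}x_{k+1,k-1} & \text{if } r_k\neq0,\\[0.5ex]
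    -a_{k+1,k+2}\,a_{k+1,k}^{-1}\,x_{k+2,k-1} & \text{if } r_k=0,\ a_{k+1,k}\neq0,\\[0.5ex]
    -a_{k,k+1}\,a_{k-1,k}^{-1}\,\hat q_k^{\,-1}x_{k+1,k+1}
      & \text{if } r_k=a_{k+1,k}=0,\ \hat q_k\neq0,\\[0.5ex]
    a_{k+1,k+2}\,a_{k-1,k}^{-1}\,x_{k+2,k+1}
      & \text{if } r_k=a_{k+1,k}=\hat q_k=0,\ a_{k,k+1}\neq0,\\[0.5ex]
    a_{k-1,k}^{-1} & \text{otherwise}.
  \end{cases} \label{Sub}
\end{equation}
{\rm\textbf{b)}} For $1\leq k<n$,
\begin{equation}
  x_{k,k}=\begin{cases}
    r_k^{-1}x_{k+1,k} & \text{if } r_k\neq0,\\[0.5ex]
    \hat r_{k+1}\,\hat q_k^{\,-1}x_{k+1,k+1} & \text{if } r_k=0,\ \hat q_k\neq0,\\[0.5ex]
    -a_{k+1,k+2}\,a_{k+1,k}^{-1}\,x_{k+2,k}
      & \text{if } r_k=\hat q_k=0,\ a_{k+1,k}\neq0,\\[0.5ex]
    -a_{k+1,k+2}\,a_{k,k+1}^{-1}\,\hat r_{k+1}\,x_{k+2,k+1}
      & \text{if } r_k=\hat q_k=a_{k+1,k}=0,\ a_{k,k+1}\neq0,\\[0.5ex]
    s_k^{-1} & \text{otherwise}.
  \end{cases} \label{Diag}
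\end{equation}
{\rm\textbf{c)}} Let $1\leq k<n$. If $\hat q_k\neq\infty$, then
\begin{equation}
  x_{i,k+1}=\hat q_k\,x_{i,k}\qquad(1\leq i\leq k). \label{Upper}
\end{equation}
If $\hat q_k=\infty$ and $k=1$, then $x_{1,2}=a_{1,2}\,a_{2,1}^{-1}\,x_{2,1}$.
If $\hat q_k=\infty$ and $k>1$, then
\begin{equation}
  x_{i,k+1}=-a_{k-1,k}\,a_{k+1,k}^{-1}\,x_{i,k-1}\qquad(1\leq i<k), \label{UpperInf}
\end{equation}
\begin{equation}
  x_{k,k+1}=\begin{cases}
    \hat r_k^{\,-1}x_{k-1,k+1} & \text{if } \hat r_k\neq0,\\[0.5ex]
    -a_{k-1,k-2}\,a_{k-1,k}^{-1}\,x_{k-2,k+1} & \text{if } \hat r_k=0,\ a_{k-1,k}\neq0,\\[0.5ex]
    -a_{k,k-1}\,a_{k+1,k}^{-1}\,q_k^{-1}x_{k-1,k-1}
      & \text{if } \hat r_k=a_{k-1,k}=0,\ q_k\neq0,\\[0.5ex]
    a_{k-1,k-2}\,a_{k+1,k}^{-1}\,x_{k-2,k-1}
      & \text{if } \hat r_k=a_{k-1,k}=q_k=0,\ a_{k,k-1}\neq0,\\[0.5ex]
    a_{k,k+1}\,a_{k+1,k}^{-1}\,x_{k+1,k} & \text{otherwise}.
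  \end{cases} \label{Super}
\end{equation}
\end{theorem}
\begin{proof}
The labels (i)--(iv) refer to Lemma \ref{LmStep}.

\smallskip
\textbf{a)} By Lemma \ref{LmPivot}, $q_k=\infty$ exactly when $s_{k-1}=0$. So (\ref{Lower}) is
(\ref{Ratios}). Let $q_k=\infty$. Then (\ref{Ones}) gives
\begin{equation}
  x_{k,k-1}=a_{k-1,k}^{-1}, \label{Value}
\end{equation}
which settles the case $k=n$ and the last line of (\ref{Sub}). Lines 1 and 2 of (\ref{Sub}) are
(i) and (ii) with $j=k-1$. Lines 3 and 4 are (\ref{Value}) multiplied by the expressions equal to
$1$ in (iii) and (iv). Finally, $s_k=\infty$, so the middle term of (\ref{XA}) vanishes for $i>k$
by (\ref{Zeros}), and what remains is (\ref{LowerInf}).

\smallskip
\textbf{b)} Lines 1 and 3 of (\ref{Diag}) are (i) and (ii) with $j=k$. In the other three lines
$a_{k+1,k}=0$ (in line 2, by (iii)). Lemma \ref{LmPivot}a) with $i=k$ then shows that $s_k\neq0$
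and $x_{k,k}=s_k^{-1}$, which is the last line. Consequently,
$\hat r_{k+1}=-a_{k,k+1}\,x_{k,k}$, so the right-hand sides of lines 2 and 4 are $x_{k,k}$
multiplied by the expressions equal to $1$ in (iii) and (iv).

\smallskip
\textbf{c)} This is the mirror image of a), except for an additional factor
$a_{k,k+1}\,x_{k+1,k}$ in the case $k=1$ and in the last line of (\ref{Super}). In both places
$\hat q_k=\infty$, that is $t_{k+1}=0$, so the factor equals $1$ by the mirror image
of (\ref{Ones}).
\end{proof}

The inversion algorithm of \cite{KW} follows at once. Compute the ratios, and start from
$x_{n,n}=s_n^{-1}$, which is Lemma \ref{LmPivot}a) for $k=n$. For $k=n,\dots,2$, apply part a),
leaving $x_{k,k-1}$ to the end, and then find $x_{k-1,k-1}$ from part b). Next, for
$k=1,\dots,n-1$, apply part c), leaving $x_{k,k+1}$ to the end. Each right-hand side contains at
most one element of $X$, and that element is already known. A column needs at most four different
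coefficients, so the total cost is $n^2+O(n)$ arithmetic operations.

\end{document}
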